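# The sparsity threshold for confidence intervals in Cox models with unrestricted relative risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a high-dimensional Cox model must be for a coefficient to admit a confidence interval of length $O(n^{-1/2})$, when the covariates are bounded and the information matrix is bounded below, but relative risks are unrestricted. If the covariate paths are $\gamma$-Hölder and the follow-up time has a moment of order $\alpha$, the threshold for the number of non-zero coefficients is, up to logarithmic factors,
$$n^{1/\kappa},\qquad \kappa=2+\frac2\alpha+\frac1{2\gamma}.$$
Below it, we construct valid Wald intervals whose variance is at most the semiparametric information bound. Above it, no estimator is uniformly root-$n$ consistent. For time-independent covariates the threshold is $n^{2/5}$, rather than the familiar $n^{1/2}$.

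## 1 Introduction

In the proportional hazards model of Cox (1972), an individual with covariate path $\{Z(t):t\ge0\}$ in $\mathbb R^p$ fails at rate
$$\lambda_0(t)\exp\{\beta^{o\top}Z(t)\},\tag{1}$$
where both $\beta^o$ and $\lambda_0$ are unknown. For a fixed model and $n$ right-censored observations, the maximum partial likelihood estimator has asymptotic covariance $\Sigma^{-1}/n$, where $\Sigma$ is the information matrix (Andersen and Gill, 1982).

When $p$ is large and $\beta^o$ has at most $d$ non-zero entries, intervals are usually obtained by debiasing the Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). In linear regression with unknown design, root-$n$ intervals exist up to $d\asymp n^{1/2}/\log p$ and no further (Cai and Guo, 2017). Versions for the Cox model are due to Fang, Ning and Liu (2017), Kong et al. (2018) and Yu, Bradic and Samworth (2018), and Kong et al. reach $d=o(n^{1/2}/\log p)$. These papers need sparse rows of $\Sigma^{-1}$. Xia, Nan and Li (2021) remove that requirement, under a condition implying $pd=o(n^{1/2})$. More recent procedures, such as that of Fan et al. (2026), again use sparse estimates of $\Sigma^{-1}$.

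Fang et al., Kong et al. and Xia et al. also assume that $|\beta^{o\top}Z|$ is bounded by a constant, and that a fixed fraction of the population remains at risk at a finite horizon. Yu, Bradic and Samworth avoid the second assumption. They work instead with Lipschitz covariate paths and a finite moment, of any positive order, of the follow-up time. Their bounds contain powers of $e^{\|\beta^o\|_1}$, which are treated as constants.

Their two conditions look like technical devices for a discretisation and a truncation. We ask what these conditions deliver when $\beta^o$ is restricted only by its sparsity and by a lower bound on $\Sigma$. It turns out that they determine the sparsity threshold, which is $n^{1/\kappa}$ up to logarithmic factors (Theorems 1 and 2). Some cases are as follows.

| Covariate paths | Follow-up time | Threshold |
|---|---|---|
| constant | arbitrary | $n^{2/5}$ |
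| Lipschitz | bounded | $n^{2/5}$ |
| Lipschitz | finite $\alpha$th moment | $n^{2\alpha/(5\alpha+4)}$ |
| $\gamma$-Hölder | bounded | $n^{2\gamma/(4\gamma+1)}$ |

The exponent has the following informal explanation. A failure is nearly uninformative if the failing individual carries almost all the weight of the risk set, although such failures contribute fully to $\Sigma$. We show that at most about $\tau\|\beta^o\|_1^{1/\gamma}$ of them can occur by time $\tau\ge1$. We also show that a lower bound on $\Sigma$ forces $\|\beta^o\|_1$ to be at most about $d^{1/2}$. On the other hand, a subpopulation of mass as small as $d^{-2}$ can be indispensable for estimating a coefficient, and it can be followed until time $d^{2/\alpha}$. Its $n/d^2$ members are guaranteed to be informative only when
$$n/d^2\gg d^{2/\alpha}d^{1/(2\gamma)},$$
that is, when $n\gg d^\kappa$.

Section 2 defines our estimator. Section 3 states and proves the two theorems, using auxiliary results from the Appendix.

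We write $\|v\|_1$, $\|v\|$ and $\|v\|_\infty$ for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, $v^{\otimes2}:=vv^\top$, and $\preceq$ for the positive semidefinite order. Throughout, $\mathcal L:=\log(np)$ and $0/0:=0$. The letter $C$ denotes a constant that may change between occurrences and depends only on the fixed quantities $\alpha,\gamma,L,\rho$ of Section 3.1.

## 2 Methodology

Given the covariate path $\mathcal Z$, the failure time $\tilde T$ has hazard (1) and is independent of the censoring time $U$. We observe $n$ independent copies of $(T,\delta,\mathcal Z)$, where $T:=\min(\tilde T,U)$ and $\delta:=\mathbb 1_{\{\tilde T\le U\}}$. Let $Y(t):=\mathbb 1_{\{T\ge t\}}$ and $s_0(t):=\mathbb E\{Y(t)e^{\beta^{o\top}Z(t)}\}$. Ignoring times at which $s_0(t)=0$, define
$$W(t):=\frac{Y(t)e^{\beta^{o\top}Z(t)}}{s_0(t)},\qquad \mu(t):=\mathbb E\{W(t)Z(t)\},\qquad \Sigma:=\mathbb E\bigl[\delta\{Z(T)-\mu(T)\}^{\otimes2}\bigr].$$
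With $f:=\lambda_0s_0$, every measurable $\phi\ge0$ satisfies
$$\mathbb E\{\delta\,\phi(T,Z(T))\}=\int_0^\infty\mathbb E\{W(t)\phi(t,Z(t))\}f(t)\,dt.\tag{2}$$
Note that $\mathbb EW(t)=1$ and $\int f\le1$.

We will split the sample into blocks. In a block of $m$ individuals, let $t_1<t_2<\cdots$ be the observed failure times, and let $i_k$ be the individual who fails at $t_k$. Put
$$w_i(t,\beta):=\frac{Y_i(t)e^{\beta^\top Z_i(t)}}{\sum_lY_l(t)e^{\beta^\top Z_l(t)}},\qquad \bar Z(t,\beta):=\sum_iw_i(t,\beta)Z_i(t).$$
The score and negative Hessian of the normalised log-partial likelihood of the block are
$$\dot\ell(\beta)=\frac1m\sum_k\{Z_{i_k}(t_k)-\bar Z(t_k,\beta)\},\qquad H(\beta)=\frac1m\sum_k\sum_iw_i(t_k,\beta)\{Z_i(t_k)-\bar Z(t_k,\beta)\}^{\otimes2}.$$

### 2.1 A reweighted Lasso

The directions $u$ along which we debias need not make $u^\top Z$ bounded. We therefore want an initial estimator that is especially accurate where $u^\top Z$ is large. Given $u,\tilde\beta\in\mathbb R^p$, set
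$$g_i(t):=u^\top\{Z_i(t)-\bar Z(t,\tilde\beta)\},\qquad a_i(t):=1+|g_i(t)|+\sum_lw_l(t,\tilde\beta)|g_l(t)|,$$
$$\ell^a(\beta):=\frac1m\sum_ka_{i_k}(t_k)\Bigl[\beta^\top Z_{i_k}(t_k)-\log\sum_ia_i(t_k)Y_i(t_k)e^{\beta^\top Z_i(t_k)}\Bigr].$$
The reweighted Lasso is
$$\hat\beta\in\operatorname*{argmin}_\beta\{-\ell^a(\beta)+\lambda\|\beta\|_1\}.\tag{3}$$
A minimiser exists because $-\ell^a$ is convex and non-negative. For $u=0$, this is the Cox Lasso studied by Huang et al. (2013). Tan (2020) also weights a Lasso loss to suit a later correction, in the context of treatment effects.

### 2.2 The corrected estimator

Our target is $c^\top\beta^o$. Given an upper bound $d$ on the sparsity, let
$$J:=\lceil\log n\rceil,\qquad m_0:=\lfloor n/\mathcal L^2\rfloor,\qquad\lambda:=\mathcal L^2n^{-1/2},\qquad\nu:=1/(d\mathcal L^3).$$
Split the sample into blocks $\mathcal D_0,\dots,\mathcal D_J$. Each has size $m_0$, except for $\mathcal D_1$, which has size $n_1:=n-Jm_0=n\{1-o(1)\}$. A subscript $j$ indicates that a quantity is computed from $\mathcal D_j$.

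Let $\hat\beta_0$ be the ordinary Lasso on $\mathcal D_0$, and put $\hat H_0:=H_0(\hat\beta_0)$ and $c_1:=c$. For $j=1,\dots,J$, first choose
$$u_j\in\operatorname*{argmin}_u\{u^\top\hat H_0u+\nu^2\|u\|_1^2-2c_j^\top u\}.\tag{4}$$
Then compute $\hat\beta_j$ from (3) on $\mathcal D_j$, with $(u,\tilde\beta)=(u_j,\hat\beta_0)$, and set
$$\hat H_j:=H_j(\hat\beta_j),\qquad c_{j+1}:=(\hat H_0-\hat H_j)u_j.$$
Finally, define
$$\hat b:=c^\top\hat\beta_0+\sum_{j=1}^Ju_j^\top\{\dot\ell_j(\hat\beta_j)+\hat H_j(\hat\beta_j-\hat\beta_0)\},\qquad\hat\sigma^2:=u_1^\top\hat H_0u_1.$$

Problem (4) is a variant of the dual of the programme of Javanmard and Montanari (2014). Risk sets depend on the outcomes, so we compute each direction without using the score that it multiplies. Each later stage corrects the mismatch between Hessians left by the previous one, in the spirit of the higher-order corrections of Robins et al. (2008).

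## 3 Theory

### 3.1 Assumptions and main results

Fix $\alpha\in(0,\infty]$, $\gamma\in(0,1]$ and $L,\rho>0$, and put $\kappa:=2+2/\alpha+1/(2\gamma)$. For $1\le d\le p$, let $\mathcal P(p,d)$ be the class of models satisfying the following conditions.

- **(A1)** Almost surely, for all $s,t\ge0$: **(a)** $\|Z(t)\|_\infty\le1$; **(b)** $\|Z(s)-Z(t)\|_\infty\le L|s-t|^\gamma$.
- **(A2)** $\mathbb ET^\alpha\le1$. For $\alpha=\infty$, this means that $T\le1$.
- **(A3)** $\beta^o$ has at most $d$ non-zero entries.
- **(A4)** The smallest eigenvalue of $\Sigma$ is at least $\rho$.

The constants $1$ in (A1)(a) and (A2) only fix units. With $\gamma=1$, (A1) and (A2) are the conditions (A1) and (A2)(b) of Yu, Bradic and Samworth (2018). We assume nothing further about the size of $\beta^o$, the baseline hazard, the censoring, the sample Hessian or $\Sigma^{-1}$.

For time-independent covariates, the time change $t\mapsto t/(1+t)$ leaves $\beta^o$, $\Sigma$ and our estimator unchanged. Such models are therefore covered by $(\alpha,\gamma)=(\infty,1)$, whatever the distribution of $T$.

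**Theorem 1.** *Suppose that $d^\kappa\mathcal L^{C_0}\le n$, where $C_0:=20(1+1/\alpha)+1/\gamma$. Let $c=c^{(n)}$ satisfy $\|c\|=1$ and $\liminf_n\|c\|_\infty>0$. Then, along every sequence of models in $\mathcal P(p,d)$,*
$$n^{1/2}(\hat b-c^\top\beta^o)/\hat\sigma\overset{d}{\to}\mathcal N(0,1)\qquad\text{and}\qquad\hat\sigma^2\le c^\top\Sigma^{-1}c+o_p(1).$$

Thus the Wald intervals based on $(\hat b,\hat\sigma)$ attain their nominal level uniformly over the class. The variance statement is an inequality because debiased estimators can improve on $c^\top\Sigma^{-1}c$ when $\Sigma^{-1}c$ is not sparse (van de Geer, 2019).

**Theorem 2.** *There are a universal $\rho_0>0$ and a constant $\varepsilon_0=\varepsilon_0(\alpha,\gamma)>0$ with the following property. Suppose that $\rho\le\rho_0$, $p\ge\min(n,d^2)$ and $R_n:=d^\kappa/(n\log^{1/\gamma}n)\to\infty$. Then*
$$\liminf_{n\to\infty}\ \inf_{\tilde b}\ \sup_{\mathcal P(p,d)}\ \mathbb P\bigl\{|\tilde b-\beta_1^o|\ge n^{-1/2}\min(R_n,n)^{\varepsilon_0}\bigr\}\ge\frac12,$$
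*where the infimum is over all estimators. This remains true if we also require $\Sigma\preceq3I$, $\|\beta^o\|\le2$ and $\beta^{o\top}Z(t)\le1$. When $(\alpha,\gamma)=(\infty,1)$, we may further require the covariates to be time-independent.*

To compare the theorems, take $\rho\le\rho_0$, $p\ge n$, $\log p=n^{o(1)}$ and $d=\lfloor n^\zeta\rfloor$ with $\zeta\in(0,1)$. If $\zeta<1/\kappa$, valid root-$n$ intervals exist. If $\zeta>1/\kappa$, then Theorem 2, applied to the midpoint, shows that every uniformly valid interval of level above $1/2$ is longer by a power of $n$ in the worst case.

We do not resolve the logarithmic window between the theorems, or the exact minimax rate above the threshold. The logarithmic factors in the procedure were chosen to simplify the proofs and are not practical recommendations.

### 3.2 Proof of Theorem 1

The proof is organised around the quantity
$$\Delta_m:=\mathbb E[\delta\min\{W(T)/m,1\}],$$
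which measures how often the failing individual dominates the risk set in a sample of size $m$. We first bound $\Delta_m$, and then show that it controls the difference between $H(\beta^o)$ and $\Sigma$. After that we analyse (3) and combine the stages.

#### 3.2.1 Dominated risk sets

Put $B:=\|\beta^o\|_1$ and $M:=(2+B)^{1/\gamma}$. Let $\bar\alpha:=\alpha/(1+\alpha)$, with $\bar\alpha:=1$ when $\alpha=\infty$. The first bound is deterministic.

**Lemma 3.** *Assume (A1). In any block of size $m$, and for any $\tau>0$,*
$$\sum_{i:T_i\le\tau}w_i(T_i,\beta^o)\le2e^2\{\log(m+1)+2B+\tau L^{1/\gamma}M\}.$$

*Proof.* Let $h:=1/(L^{1/\gamma}M)$ and $\eta_i(t):=h^{-1}\int_{t-h}^t\beta^{o\top}Z_i(s\vee0)\,ds$. Since $BLh^\gamma\le1$,
$$|\eta_i|\le B,\qquad|\eta_i-\beta^{o\top}Z_i|\le1,\qquad|\eta_i'|\le1/h.$$
Consider $\Phi(t):=e^{-B}+\sum_iY_i(t)e^{\eta_i(t)}$. Its logarithm starts at a value at most $B+\log(m+1)$ and never falls below $-B$. Between the times $T_i$, it increases at rate at most $1/h$. Immediately after an exit time $t$, it drops by
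$$-\log\Bigl\{1-\sum_{i:T_i=t}\frac{e^{\eta_i(t)}}{\Phi(t)}\Bigr\}\ge\sum_{i:T_i=t}\frac{e^{\eta_i(t)}}{\Phi(t)}\ge\frac1{2e^2}\sum_{i:T_i=t}w_i(t,\beta^o).$$
The last step uses $\Phi(t)\le2\sum_iY_i(t)e^{\eta_i(t)}$, which holds whenever the risk set is non-empty. Summing the drops over $t\le\tau$ gives the result. ∎

The next result uses this bound to show that $B$ cannot be large when $\Sigma$ is bounded below.

**Proposition 4.** *Under (A1) and (A2), for every integer $m\ge1$,*
$$\Delta_m\le C\log(m+1)(M/m)^{\bar\alpha}\qquad\text{and}\qquad\beta^{o\top}\Sigma\beta^o\le C\log^2(2+B).$$
*If (A3) and (A4) also hold, then $B\le Cd^{1/2}\log(2d)$.*

*Proof.* Given the data of individual 1, with $\delta_1=1$, the sum $\sum_{i=2}^mW_i(T_1)$ has mean $m-1$. Jensen's inequality therefore gives
$$\mathbb E\{\delta_1w_1(T_1,\beta^o)\}\ge\mathbb E\frac{\delta W(T)}{W(T)+m-1}\ge\frac{\Delta_m}2.$$
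By exchangeability and Lemma 3,
$$\Delta_m\le C\{\log(m+1)+B+\tau M\}/m+2\mathbb P(T>\tau).$$
The first claim is trivial if $m<M$. Otherwise, take $\tau=(m/M)^{1-\bar\alpha}$ and apply (A2).

For the second claim, $\beta^{o\top}\mu(t)$ minimises $y\mapsto\mathbb E[W(t)\{\beta^{o\top}Z(t)-y\}^2]$. Comparing with $y=\log s_0(t)$ and using (2), we obtain
$$\beta^{o\top}\Sigma\beta^o\le\mathbb E\{\delta\log^2W(T)\}.$$
For $y\ge0$, (2) gives $\mathbb P\{\delta=1,W(T)\le e^{-y}\}\le e^{-y}$. The first claim gives
$$\mathbb P\{\delta=1,W(T)\ge e^y\}\le\Delta_{\lfloor e^y\rfloor}\le\min(1,CM^{\bar\alpha}e^{-\bar\alpha y/2}).$$
Integrating both tails against $2y\,dy$ proves the second claim.

Finally, $B^2\le d\|\beta^o\|^2\le d\rho^{-1}\beta^{o\top}\Sigma\beta^o\le Cd\log^2(2+B)$, which implies the third. ∎

Since $2/\bar\alpha+1/(2\gamma)=\kappa$, Proposition 4 yields $d^2\Delta_n\le C\mathcal L(d^\kappa\mathcal L^{1/\gamma}/n)^{\bar\alpha}$. Under the hypothesis of Theorem 1, it follows that
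$$d^2\mathcal L^{19}(\Delta_n+n^{-1})\le C.\tag{5}$$
The rest of the proof uses only (A1)(a), (A3), (A4) and (5).

#### 3.2.2 The Hessian

Within a block, let $\mathcal G_k$ be generated by all covariate paths and censoring times, together with $t_1,i_1,\dots,t_{k-1},i_{k-1},t_k$. The basic property of the partial likelihood (Cox, 1975) is that
$$\mathbb P(i_k=i\mid\mathcal G_k)=w_i(t_k,\beta^o)\tag{6}$$
whenever there is a $k$th failure. Otherwise we set $t_k=\infty$ and take the $k$th summands to be zero.

**Proposition 5.** *Assume (A1)(a), and let $n\ge3$, $m\le n$ and $\epsilon\in(0,1/6]$. For a block of size $m$, we have $\mathbb EH(\beta^o)\preceq\Sigma$. Moreover, with probability at least $1-4/n-\epsilon$, simultaneously for all $v\in\mathbb R^p$,*
$$|v^\top\{H(\beta^o)-\Sigma\}v|\le C\epsilon\,v^\top\Sigma v+C\Bigl(\frac{\mathcal L^3}{m\epsilon^3}+\frac{\mathcal L\Delta_m}{\epsilon}\Bigr)\|v\|_1^2.$$

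*Proof.* Let $X_i(t):=\{Z_i(t)-\mu(t)\}/2\in[-1,1]^p$. Define the sub-probability measures
$$Q(E):=\mathbb P\{\delta_1=1,X_1(T_1)\in E\},\qquad\hat Q(E):=\frac1m\sum_k\sum_iw_i(t_k,\beta^o)\mathbb 1_{\{X_i(t_k)\in E\}}.\tag{7}$$
By (6), $\mathbb E\hat Q=Q$. Also $\Sigma=4\int x^{\otimes2}dQ$, and
$$H(\beta^o)=4\int x^{\otimes2}d\hat Q-\frac1m\sum_k\{\bar Z(t_k,\beta^o)-\mu(t_k)\}^{\otimes2}.$$
This proves the first claim. Lemma 8 in the Appendix compares the first term with $\Sigma$.

The quadratic form of the subtracted matrix is at most $D\|v\|_1^2$, where $D:=m^{-1}\sum_k\|\bar Z(t_k,\beta^o)-\mu(t_k)\|_\infty^2$. Failures occur with intensity $f(t)\sum_iW_i(t)$. Hence, by Lemma 9 and (2),
$$\mathbb ED=4\int\mathbb E\biggl[\frac{\|m^{-1}\sum_iW_i(t)X_i(t)\|_\infty^2}{m^{-1}\sum_iW_i(t)}\biggr]f(t)\,dt\le C\mathcal L\Delta_m.$$
Markov's inequality completes the proof. ∎

Define the norm $\|v\|_*:=(v^\top\Sigma v+\nu^2\|v\|_1^2)^{1/2}$. Take $m_0\le m\le n$ and $\epsilon=\mathcal L^{-2}$, and note that $\Delta_m\le(n/m)\Delta_n$. By (5), the coefficient of $\|v\|_1^2$ in Proposition 5 is at most
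$$C\mathcal L^{11}(\Delta_n+n^{-1})\le C\mathcal L^{-2}\nu^2.$$
By polarisation, with probability at least $1-C\mathcal L^{-2}$,
$$|v^\top\{H(\beta^o)-\Sigma\}v'|\le C\mathcal L^{-2}\|v\|_*\|v'\|_*\qquad\text{for all }v,v'.\tag{8}$$

#### 3.2.3 The reweighted Lasso

**Proposition 6.** *Assume (A1)(a), (A3), (A4) and (5), and let $m_0\le m\le n$. Let $u$ and $\tilde\beta$ be deterministic, with $\|u\|_*\le2\rho^{-1/2}$ and $\|\tilde\beta-\beta^o\|_1\le1$. For $n\ge C$, the following hold with probability at least $1-C\mathcal L^{-2}$:*

1. *$\|\hat\beta-\beta^o\|_1\le Cd\lambda$;*
2. *(8) holds both for $H(\beta^o)$ and with $H(\hat\beta)$ in its place;*
3. *$|u^\top\{\dot\ell(\hat\beta)+H(\hat\beta)(\hat\beta-\beta^o)-\dot\ell(\beta^o)\}|\le Cd\lambda^2$.*

*Proof.* We work on the event (8), suppress the argument $t_k$, and write $w_i:=w_i(t_k,\beta^o)$. Changing $\beta$ to $\beta'$ changes each normalised weight by a factor of at most $e^{2\|\beta-\beta'\|_1}$. A variance is a minimum of weighted sums of squares, so
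$$H(\beta')\preceq e^{2\|\beta-\beta'\|_1}H(\beta),\tag{9}$$
as in Huang et al. (2013). The same inequality holds for $-\ddot\ell^a$.

*The weighted score.* We have
$$m\dot\ell^a(\beta^o)=\sum_ka_{i_k}\Bigl(Z_{i_k}-\frac{\sum_ia_iw_iZ_i}{\sum_ia_iw_i}\Bigr).$$
By (6), each coordinate is a sum of martingale differences. They are bounded by $2(1+4\|u\|_1)\le C/\nu$, and the sum of their conditional variances is at most
$$4\sum_k\sum_iw_ia_i^2\le Cm\{1+u^\top H(\tilde\beta)u\}\le Cm,$$
by (8) and (9). Apply Lemma 7 with $x=\mathcal L$ and $s=(\mathcal L/m)^{1/2}$, which is $o(\nu)$ by (5). Outside a further event of probability $2/n$,
$$\|\dot\ell^a(\beta^o)\|_\infty\le C(\mathcal L/m)^{1/2}\le\lambda/2.$$

*Curvature.* Define
$$\Gamma(v):=\frac1m\sum_k\min_y\sum_ia_iw_i(v^\top Z_i-y)^2\ \ge\ v^\top H(\beta^o)v.$$
The last term in the definition of $a_i$ ensures that $\sum_ia_iw_i\le2e^2\min_ia_i$. Therefore
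$$-v^\top\ddot\ell^a(\beta^o)v=\frac1m\sum_k\frac{a_{i_k}}{\sum_ia_iw_i}\min_y\sum_ia_iw_i(v^\top Z_i-y)^2\ge\frac{\Gamma(v)}{2e^2}.$$
Let $v:=(\hat\beta-\beta^o)/\max(1,\|\hat\beta-\beta^o\|_1)$, and let $\mathcal S$ be the support of $\beta^o$. By convexity, the objective in (3) is no larger at $\beta^o+v$ than at $\beta^o$. Taylor's theorem and (9) then give
$$\Gamma(v)/C\le\tfrac32\lambda\|v_{\mathcal S}\|_1-\tfrac12\lambda\|v_{\mathcal S^c}\|_1.$$
In particular, $\|v\|_1^2\le16\|v_{\mathcal S}\|_1^2\le16d\rho^{-1}v^\top\Sigma v$. Hence $\|v\|_*^2\le2v^\top\Sigma v$, and (8) yields
$$\|v\|_1^2/(Cd)\le\Gamma(v)\le C\lambda\|v\|_1.$$
Thus $\|v\|_1\le Cd\lambda=o(\mathcal L^{-2})$. It follows that $v=\hat\beta-\beta^o$ and $\Gamma(v)\le Cd\lambda^2$. This proves part 1, and part 2 follows from (9).

*The remainder.* Expand $s\mapsto u^\top\dot\ell(\beta^o+sv)$ about $s=1$. The quantity in part 3 equals
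$$\frac1{2m}\Bigl|\sum_k\sum_iw_i'(g_i-\bar g)(z_i-\bar z)^2\Bigr|.$$
Here $z_i:=v^\top Z_i$, the $w_i'$ are the weights at a point between $\beta^o$ and $\hat\beta$, and bars denote $w'$-averages. The weights at this point, at $\beta^o$ and at $\tilde\beta$ are comparable, so
$$|g_i-\bar g|\le Ca_i,\qquad\sum_lw_l'|g_l-\bar g|\le C\min_ia_i.$$
For any $y$, we also have $(z_i-\bar z)^2\le2(z_i-y)^2+2\sum_lw_l'(z_l-y)^2$. The inner sum is therefore at most $C\sum_ia_iw_i(z_i-y)^2$ in absolute value. Minimising over $y$ for each $k$ bounds the remainder by $C\Gamma(v)\le Cd\lambda^2$. ∎

#### 3.2.4 Completion of the proof

*Proof of Theorem 1.* Let $\mathcal E_j$ be the event that the conclusions of Proposition 6 hold on each of $\mathcal D_0,\dots,\mathcal D_j$. The proposition applies to $\mathcal D_0$ with $u=0$. The subgradient conditions for (4) give
$$\|c_j-\hat H_0u_j\|_\infty\le\nu^2\|u_j\|_1\le\nu\|u_j\|_*,\qquad u_j^\top\hat H_0u_j+\nu^2\|u_j\|_1^2=c_j^\top u_j.\tag{10}$$
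On $\mathcal E_0$, the left-hand side of the equality is at least $(1-C\mathcal L^{-2})\|u_j\|_*^2$. For $j=1$, its right-hand side is at most $(c^\top\Sigma^{-1}c)^{1/2}\|u_1\|_*$. For $j\ge2$, it is at most $C\mathcal L^{-2}\|u_{j-1}\|_*\|u_j\|_*$ on $\mathcal E_{j-1}$. Hence, on $\mathcal E_{j-1}$ and for large $n$,
$$\|u_j\|_*\le(1+C\mathcal L^{-2})(c^\top\Sigma^{-1}c)^{1/2}(C\mathcal L^{-2})^{j-1}\le2\rho^{-1/2}.\tag{11}$$
We may therefore apply Proposition 6 to $\mathcal D_j$ conditionally on the earlier blocks. By induction, $\mathbb P(\mathcal E_J^c)\le C(J+1)\mathcal L^{-2}\to0$.

On $\mathcal E_J$, part 3 of that proposition gives
$$\hat b-c^\top\beta^o=\sum_{j=1}^Ju_j^\top\dot\ell_j(\beta^o)+\Bigl(c-\sum_{j=1}^J\hat H_ju_j\Bigr)^\top(\hat\beta_0-\beta^o)+O(Jd\lambda^2).\tag{12}$$
The last term is $o(n^{-1/2})$ by (5). For the middle term, telescoping gives
$$c-\sum_j\hat H_ju_j=c_{J+1}+\sum_j(c_j-\hat H_0u_j).$$
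By (8), (10) and (11), this term is at most
$$C(C\mathcal L^{-2})^J+C\nu d\lambda=O(n^{-1}+\mathcal L^{-1}n^{-1/2})$$
in absolute value.

For $j\ge2$, conditionally on the earlier blocks, $u_j^\top\dot\ell_j(\beta^o)$ has mean zero and variance at most $u_j^\top\Sigma u_j/m_0$, by (6) and Proposition 5. Thus
$$\mathbb E\sum_{j\ge2}|u_j^\top\dot\ell_j(\beta^o)|\mathbb 1_{\mathcal E_{j-1}}\le C\mathcal L^{-2}m_0^{-1/2}=o(n^{-1/2}).$$

It remains to treat $j=1$. On $\mathcal E_0$, (8) and (11) give $\hat\sigma^2\le c^\top\Sigma^{-1}c+o(1)$. The diagonal entries of $\hat H_0$ are at most one, so the Cauchy–Schwarz inequality and (10) give
$$\hat\sigma\ge\|\hat H_0u_1\|_\infty\ge\|c\|_\infty-o(1).$$
Now $\mathbb 1_{\mathcal E_0}n_1^{1/2}u_1^\top\dot\ell_1(\beta^o)/\hat\sigma$ is a sum of martingale differences that are uniformly $O(\nu^{-1}n^{-1/2})=o(1)$. By (8), their conditional variances sum to
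$$\mathbb 1_{\mathcal E_0}u_1^\top H_1(\beta^o)u_1/\hat\sigma^2\overset p\to1.$$
By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), the sum converges to $\mathcal N(0,1)$. Since $n_1/n\to1$, the theorem follows from (12). ∎

**Remark.** Suppose that $|\beta^{o\top}Z(t)|\le A$ for a constant $A$. Then $W(t)\le e^{2A}/\mathbb P(T\ge t)$, so $\Delta_n\le e^{2A}\log(en)/n$. In that case (5) holds whenever $d\le n^{1/2}/\mathcal L^{10}$, without (A1)(b) or (A2). The absence of a sparse inverse therefore does not by itself lower the exponent $1/2$.

### 3.3 Proof of Theorem 2

We construct a population in which, for most individuals, the first covariate is a linear combination of $q$ others. A minority of mass $1/q$ breaks this collinearity and makes $\Sigma$ well conditioned. Members of the minority almost always fail in separate time windows, so changes in $\lambda_0$ can conceal their contribution.

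The prior on supports is of the kind used by Cai and Guo (2017). The coupled perturbation of two nuisance functions on many small cells follows Robins et al. (2009). Notation introduced in this subsection is local to it.

#### 3.3.1 The construction

Put $K:=4\min(R_n,n)^{2\varepsilon_0}$ and $G:=3\log n$. Define
$$k:=\bigl\lceil(nK^{6+3/\alpha}\log^{1/\gamma}n)^{1/\kappa}\bigr\rceil,\quad q:=\lceil k^2/K^3\rceil,\quad S:=\lceil K^2n/q\rceil,\quad\theta:=(Kq/n)^{1/2}.$$
Since $\kappa>2$, we can choose $\varepsilon_0$ so small that $k=o(d)$, $k^2=o(n)$ and $K^3=o(k)$. Then $K\to\infty$ and $\theta\to0$. For large $n$ we also have
$$k\le q,\qquad S\le n,\qquad1+q+k\le p,\qquad2k+1\le d.$$

Let $t_0:=2^{-1-1/\alpha}$ and $h:=t_0q^{1/\alpha}/(2S)$. The definition of $\kappa$ gives
$$h\asymp\frac{k^{2+2/\alpha}}{nK^{5+3/\alpha}}\asymp K\Bigl(\frac G{k^{1/2}}\Bigr)^{1/\gamma}.\tag{13}$$
Define the windows $I_0:=(0,t_0]$ and $I_s:=(t_0+(2s-1)h,\ t_0+2sh]$ for $s=1,\dots,S$.

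Set $x_0\equiv0$. For $s\ge1$, let $x_s(t)$ equal $G$ up to the end of $I_{s-1}$, equal $0$ from the start of $I_s$, and be linear in between. In the time-independent version, where $(\alpha,\gamma)=(\infty,1)$, take $x_s\equiv sG$ instead. In both versions,
$$x_s(t)-x_r(t)\ge G\qquad\text{for }t\in I_r\text{ and }r<s.\tag{14}$$

The models are indexed by $\vartheta\in\{0,\theta\}$, a set $A\subseteq\{1,\dots,q\}$ of size $k$, and $\omega\in\{-1,1\}^S$. Divide the coordinates into four groups, of sizes $1$, $q$, $k$ and $p-1-q-k$. Write $\mathbf 1$ for a vector of ones and $\mathbf 1_A$ for the indicator vector of $A$, and set
$$\beta^o:=\bigl(-\vartheta q^{-1/2},\ \vartheta k^{-1}\mathbf 1_A,\ k^{-1/2}\mathbf 1,\ 0\bigr).$$
The baseline hazard is $1/t_0$ on $I_0$, is $h^{-1}\exp\{x_s(t)-2\vartheta\omega_s\}$ on $I_s$, and vanishes between the windows.

An individual has type $0$ with probability $1-1/q$, and each type $s\ge1$ with probability $1/(qS)$. Individuals of type $s\ge0$ are censored at the end of $I_s$. Their covariates are as follows.

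*Type 0.* Let $\xi_0,\xi_0'$ and the entries of $\xi\in\mathbb R^q$, $\xi'\in\mathbb R^k$ and $\xi''\in\mathbb R^{p-1-q-k}$ be independent uniform signs. With bars denoting averages of entries, put
$$Z:=\tfrac13\bigl(\xi_0,\ \ \xi+(q^{-1/2}\xi_0-\bar\xi)\mathbf 1,\ \ \xi'+(k^{-1/2}\xi_0'-\bar\xi')\mathbf 1,\ \ \xi''\bigr).$$
Then
$$\beta^{o\top}Z=(\xi_0'+g_A^\top\xi)/3,\qquad g_A:=\vartheta(\mathbf 1_A/k-\mathbf 1/q).\tag{15}$$
Note that $\|g_A\|_1\le2\theta$ and $\|g_A\|^2\le\theta^2/k$.

*Type $s\ge1$.* Draw a sign $\sigma$ that equals $\omega_s$ with probability $3/4$, and put
$$Z(t):=\bigl(0,\ \sigma\mathbf 1,\ -k^{-1/2}x_s(t)\mathbf 1,\ 0\bigr).$$
The hazard of this individual on $I_s$ is
$$h^{-1}\exp\{\vartheta(\sigma-2\omega_s)\}.\tag{16}$$
By (14), its cumulative hazard before $I_s$ is at most $Se^{3\theta-G}\le2n^{-2}$.

#### 3.3.2 Verification of the assumptions

In the time-dependent version, $G/k^{1/2}\to0$, and the Hölder constant is at most $Gk^{-1/2}h^{-\gamma}$, which tends to zero by (13). In the time-independent version, $h\asymp1/S$, so (13) gives $SG/k^{1/2}\to0$. Thus (A1) holds for large $n$.

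For $\alpha<\infty$,
$$\mathbb ET^\alpha\le t_0^\alpha+q^{-1}(2t_0q^{1/\alpha})^\alpha\le1,$$
and for $\alpha=\infty$ we have $T\le2t_0=1$. This gives (A2). Condition (A3) and the bounds $\|\beta^o\|\le2$ and $\beta^{o\top}Z(t)\le1$ are immediate. The censoring time is a function of the covariate path, so it is conditionally independent of the failure time.

For (A4), partition $v=(v_1,v_2,v_3,v_4)$ according to the four groups, and put $y:=q^{-1/2}\mathbf 1^\top v_2$. Then
$$\operatorname{Var}(v^\top Z\mid\text{type }0)=\tfrac19\bigl\{(v_1+y)^2+\|v_2\|^2-y^2+\|v_3\|^2+\|v_4\|^2\bigr\},$$
while $\operatorname{Var}\{v^\top Z(t)\mid\text{type }s\}=3qy^2/4$ for $s\ge1$. By (2),
$$v^\top\Sigma v=\int\mathbb E\bigl[Y(t)\lambda_0(t)e^{\beta^{o\top}Z(t)}\{v^\top Z(t)-v^\top\mu(t)\}^2\bigr]dt.$$
On each window $I_s$, retain only the contribution of type $s$. Given its covariates, such an individual is at risk with probability bounded below, and its hazard is at least a constant times $1/|I_s|$. Both bounds are universal. Hence $v^\top\Sigma v$ is at least a universal positive multiple of
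$$\operatorname{Var}(v^\top Z\mid\text{type }0)+y^2.$$
Since $(v_1+y)^2+y^2\ge(v_1^2+y^2)/3$, we obtain $\Sigma\succeq\rho_0I$ for a universal $\rho_0>0$. In the other direction,
$$v^\top\Sigma v\le\mathbb E[\delta\{v^\top Z(T)\}^2]\le\{2/9+(q+k)/q\}\|v\|^2\le3\|v\|^2.$$

#### 3.3.3 Completion of the proof

*Proof of Theorem 2.* Draw $A$ and $\omega$ independently and uniformly, and let $\Pi_\vartheta$ be the resulting law of the sample. The values of $\beta_1^o$ under $\Pi_0$ and $\Pi_\theta$ differ by
$$(K/n)^{1/2}=2n^{-1/2}\min(R_n,n)^{\varepsilon_0}.$$
It therefore suffices to show that their total variation distance tends to zero.

Modify both laws by forbidding failures of type $s$ before $I_s$. This changes each law by at most $2/n$ in total variation. The types and the signs $\sigma$ have the same joint distribution under both mixtures. Given these variables, $A,\omega_1,\dots,\omega_S$ are independent, and hence so are the data from different types. The Kullback–Leibler divergence of the modified $\Pi_\theta$ from the modified $\Pi_0$ is thus the expected sum of the conditional divergences for the separate types.

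*Types $s\ge1$.* Suppose that there are $N_s$ individuals of type $s$. Rescale $I_s$ to $(0,1]$, and let $z$ be an individual's rescaled observed time. By (16), its likelihood ratio given $\omega_s$ is
$$\exp\{\delta x-z(e^x-1)\}=1+(\delta-z)x+O(\theta^2),\qquad x:=\theta(\sigma-2\omega_s).$$
By convexity, the divergence for this type is at most $CN_s\theta^2$.

If $N_s=1$, then $\mathbb E(\omega_s\mid\sigma)=\sigma/2$, so the linear term averages to zero. The mixed likelihood ratio is then $1+O(\theta^2)$ uniformly, and the divergence is $O(\theta^4)$. The expected total over $s\ge1$ is consequently at most
$$C\theta^4\,\mathbb E\sum_sN_s+C\theta^2\,\mathbb E\sum_sN_s(N_s-1)\le C\frac{\theta^4n}q+C\frac{\theta^2n^2}{q^2S}\le C\frac{K^2q}n+\frac CK\to0.$$

*Type 0.* Let $\Lambda_A$ be the likelihood ratio for one individual of type 0. For two sets $A,A'$, put $x:=g_A^\top\xi/3$, $x':=g_{A'}^\top\xi/3$ and $r:=e^{\xi_0'/3}$. By (15) and direct integration of censored exponential densities,
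$$\mathbb E_0(\Lambda_A\Lambda_{A'}\mid Z)=1+(e^x-1)(e^{x'}-1)\int_0^re^{-z(e^x+e^{x'}-1)}dz.$$
Since $|x|,|x'|\le\theta$, the right-hand side equals $1+(1-e^{-r})xx'$, plus a homogeneous cubic in $(x,x')$, plus $O(x^4+x'^4)$. The cubic has mean zero, because $\xi$ is symmetric and independent of $r$. Also $\mathbb Ex^4\le\|g_A\|^4\le\theta^4/k^2$. With $c_0:=\mathbb E(1-e^{-r})/9\in(0,1)$, we obtain
$$\mathbb E_0(\Lambda_A\Lambda_{A'})\le\exp\Bigl\{\frac{c_0\theta^2}{k^2}\Bigl(|A\cap A'|-\frac{k^2}q\Bigr)+\frac{C\theta^4}{k^2}\Bigr\}.$$

Suppose that there are $N_0\le n$ individuals of type 0, and set $t:=c_0N_0\theta^2/k^2\le Kq/k^2=o(1)$. For independent uniform $A$ and $A'$, the overlap is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(k,k/q)$ (Hoeffding, 1963, Theorem 4), so
$$\mathbb E\exp\{t(|A\cap A'|-k^2/q)\}\le\exp(t^2k^2/q).$$
The Kullback–Leibler divergence is at most $\log(1+\chi^2)$. For type 0 it is therefore bounded by
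$$\log\mathbb E_{A,A'}\bigl[\{\mathbb E_0(\Lambda_A\Lambda_{A'})\}^{N_0}\bigr]\le\frac{t^2k^2}q+\frac{Cn\theta^4}{k^2}\le\frac{K^2q}{k^2}\Bigl(1+\frac{Cq}n\Bigr)\le\frac CK\to0.$$
Pinsker's inequality completes the proof. ∎

## Appendix

The first lemma is a form of the inequality of Freedman (1975).

**Lemma 7.** *Let $(\xi_k)$ be a finite martingale difference sequence with $|\xi_k|\le b$, and let $V$ be the sum of its conditional variances. For $0<s\le1/b$ and $x>0$,*
$$\mathbb P\Bigl(\Bigl|\sum_k\xi_k\Bigr|>sV+x/s\Bigr)\le2e^{-x}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives $\mathbb E\exp(\pm s\sum_k\xi_k-s^2V)\le1$. Apply Markov's inequality. ∎

The next lemma is a restricted isometry bound of the type proved for independent rows by Rudelson and Vershynin (2008). We use Maurey's randomisation, as in the margin bound of Schapire et al. (1998), because it needs only tail bounds for individual sets and so applies to dependent risk sets.

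**Lemma 8.** *In the setting of Proposition 5, let $Q$ and $\hat Q$ be given by (7). With probability at least $1-4/n$, for all $v$,*
$$\Bigl|\int(v^\top x)^2d(\hat Q-Q)\Bigr|\le C\epsilon\int(v^\top x)^2dQ+\frac{C\mathcal L^3}{m\epsilon^3}\|v\|_1^2.$$

*Proof.* For a fixed Borel set $E$, the count $\sum_i\delta_i\mathbb 1_{\{X_i(T_i)\in E\}}$ is binomial with mean $mQ(E)$. By (6), the same count, taken in order of failure, has compensator $m\hat Q(E)$. Apply Lemma 7 with $s=\epsilon$ to both representations. For any $z>0$, with probability at least $1-4e^{-z}$,
$$Q_1(E)\le(1+4\epsilon)Q_2(E)+4z/(m\epsilon)\tag{17}$$
for both orderings $(Q_1,Q_2)$ of the pair $Q,\hat Q$.

For each integer $r\ge1$, consider the sets $\{x:|y^\top x|>j/r\}$, where $y$ is an average of $r$ signed standard basis vectors and $j\in\{0,\dots,r\}$. There are at most $(4p)^r$ such sets. Take $z=r\log(8np)$ for each of them. A union bound shows that (17) holds for all these sets and all $r$, with probability at least $1-4/n$. We work on this event.

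Fix $v$ with $\|v\|_1=1$, and fix $s\in[1/n,1]$. Let $r:=\lceil2\mathcal L/(\epsilon s)^2\rceil$, and choose $j$ such that $(1-2\epsilon)s\le j/r\le(1-\epsilon)s$. Let $y$ be the average of $r$ independent vectors, each equal to $\operatorname{sgn}(v_l)e_l$ with probability $|v_l|$. For every $x\in[-1,1]^p$, Hoeffding's inequality gives $\mathbb P_y(|y^\top x-v^\top x|>\epsilon s)\le2/n$. Hence
$$\mathbb 1_{\{|v^\top x|>s\}}-2/n\le\mathbb P_y(|y^\top x|>j/r)\le\mathbb 1_{\{|v^\top x|>(1-3\epsilon)s\}}+2/n.$$
Averaging (17) over $y$, we find that
$$Q_1(|v^\top x|>s)\le(1+4\epsilon)Q_2\{|v^\top x|>(1-3\epsilon)s\}+\frac{C\mathcal L^2}{m\epsilon^3s^2}.$$
Multiply by $2s$ and integrate over $[1/n,1]$ to obtain
$$\int(v^\top x)^2dQ_1\le\frac1{n^2}+\frac{1+4\epsilon}{(1-3\epsilon)^2}\int(v^\top x)^2dQ_2+\frac{C\mathcal L^3}{m\epsilon^3}.$$
The two orderings together give the claim. ∎

The last lemma controls a self-normalised average without any bound on its weights.

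**Lemma 9.** *Let $(W_i,X_i)$, $i=1,\dots,m$, be independent copies of $(W,X)$, where $W\ge0$, $\mathbb EW=1$, $X\in[-1,1]^p$ and $\mathbb E(WX)=0$. Put $\bar W:=m^{-1}\sum_iW_i$ and $V:=m^{-1}\sum_iW_iX_i$. Then*
$$\mathbb E(\|V\|_\infty^2/\bar W)\le C\log(2p)\,\mathbb E\{W\min(W/m,1)\}.$$

*Proof.* Write $W=W'+W''$, where $W':=W\mathbb 1_{\{W\le m\}}$, and split $\bar W$ and $V$ accordingly. The expectation on the right-hand side equals $\Delta:=\mathbb E(W'^2)/m+\mathbb EW''$.

We have $\|V'\|_\infty\le\bar W'$ and $\|V''\|_\infty\le\bar W''$. Treating the cases $\bar W'\ge1/2$ and $\bar W'<1/2$ separately gives
$$\|V\|_\infty^2/\bar W\le4\|V'\|_\infty^2+4(1-\bar W')^2+2\bar W''.$$
Since $\mathbb EW''\le1$, each of $\mathbb E\bar W''$, $\mathbb E(1-\bar W')^2$ and $\|\mathbb EV'\|_\infty^2=\|\mathbb EV''\|_\infty^2$ is at most $\Delta$.

Nemirovski's inequality states that independent centred random vectors $\zeta_i$ in $\mathbb R^p$ satisfy $\mathbb E\|\sum_i\zeta_i\|_\infty^2\le C\log(2p)\sum_i\mathbb E\|\zeta_i\|_\infty^2$ (Dümbgen et al., 2010). It gives $\mathbb E\|V'-\mathbb EV'\|_\infty^2\le C\log(2p)\Delta$, which completes the proof. ∎

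## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. B* 34, 187–220.

Cox, D. R. (1975). Partial likelihood. *Biometrika* 62, 269–276.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117, 138–160.

Fan, Y., Gao, L., Li, D. and Lv, J. (2026). HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. Roy. Statist. Soc. B* 79, 1415–1437.

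Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* 41, 1142–1165.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2869–2909.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2018). High dimensional robust inference for Cox regression models. arXiv:1811.00535.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

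Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 1025–1045.

Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* 26, 1651–1686.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48, 811–837.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13, 2970–3008.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42, 1166–1202.

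Xia, L., Nan, B. and Li, Y. (2021). Statistical inference for Cox proportional hazards models with a diverging number of covariates. arXiv:2106.03244.

Yu, Y., Bradic, J. and Samworth, R. J. (2018). Confidence intervals for high-dimensional Cox models. arXiv:1803.01150.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. Roy. Statist. Soc. B* 76, 217–242.
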